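# The Price of the Wrong Loss in Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers are commonly trained with a convex surrogate loss and a kernel. Smooth losses and the hinge loss are both consistent with rich kernels, and both converge exponentially fast in favorable cases. Does the choice of loss then matter, or can a better kernel make up for it? Are support vector machines weaker than smooth methods, or stronger? We answer these questions for data that follow a linear model of norm $M$ in a Hilbert space. For every convex calibrated loss, the sample size needed with the best normalized, uniformly continuous kernel is of order $M^{2d}$. Here $d$ is the degree of the polynomial that turns the link of the model into the minimizer of the loss. When no such polynomial exists, no power of $M$ suffices for all accuracies. In particular, the hinge, square and logistic losses are pairwise incomparable, even after tuning. The comparison is not symmetric. Support vector machines learn the models of smooth losses at some dimension-free rate, whereas no differentiable loss learns the model of the hinge loss at any such rate.

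## 1 INTRODUCTION

A learning algorithm turns examples into a prediction rule. Its designer has to decide which functions to search and how to score them. This paper asks whether a good answer to the first question can repair a bad answer to the second.

We consider an input $X\in\mathcal X$ and a label $Y\in\{-1,1\}$ with joint law $\rho$. The probability of error $\mathcal R(f)=\mathbb P(f(X)\ne Y)$ is minimized by
$$f^*=\operatorname{sign}\eta,\qquad\text{where}\qquad \eta(x)=\mathbb E[Y\mid X=x].$$
From $n$ independent examples $(X_i,Y_i)$, one looks for a score $g:\mathcal X\to\mathbb R$ with a small excess risk $\mathcal E(g)=\mathcal R(\operatorname{sign}g)-\mathcal R(f^*)$. We first review what is known about the role of the loss, and then describe our results.

### 1.1 Surrogate Methods

Given a convex loss $\varphi$, a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, and $\lambda>0$, the standard estimator is
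$$\hat g=\operatorname*{arg\,min}_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n\varphi(Y_ig(X_i))+\lambda\|g\|_{\mathcal H}^2.\tag{1}$$
The hinge loss $(1-u)_+$ gives the support vector machine (SVM). Other choices give least-squares classification and logistic regression.

Calibration inequalities show that all these losses lead to $f^*$ (Zhang, 2004; Bartlett et al., 2006). Whether they are equally good is an old question (Rosasco et al., 2004). It has mostly been approached by comparing upper bounds, and more recently the exponents of calibration inequalities (Frongillo and Waggoner, 2021; Mao et al., 2024; Mohri and Zhong, 2026). Such comparisons leave open the possibility that each loss simply needs its own kernel.

### 1.2 Exponential Convergence Rates

Under the hard low-noise condition $|\eta|\ge\eta_0>0$, plug-in rules and smooth surrogates converge exponentially fast when their target is regular (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007; Pillaud-Vivien et al., 2018; Vigogna et al., 2022). Cabannes and Vigogna (2023) asked whether the absence of such results for SVM reveals a structural inferiority. They proved that SVM also converges exponentially fast, even without the hard low-noise condition. They also illustrated numerically that least squares can suffer from irregularities of $\eta$ that the hinge loss ignores.

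Both families of methods thus have cases of very fast convergence. To rank them, one has to know whether either can handle the good cases of the other. This calls for lower bounds that hold for all kernels.

### 1.3 Lower Bounds for Convex Methods

Convex surrogates can be misled by label noise when the predictor is linear (Long and Servedio, 2010; Ben-David et al., 2012). The closest work to ours is that of Daniely et al. (2014), who prove a lower bound for agnostic learning of large-margin halfspaces with arbitrary kernels. We borrow their plan of symmetrizing the kernel and reducing to low-degree polynomials in one variable. Their bound applies to all losses alike, so it does not separate one loss from another.

In high dimension, kernel matrices behave like a low-degree part plus a diagonal (El Karoui, 2010). This limits the accuracy of kernel regression (Ghorbani et al., 2021; Donhauser et al., 2021), and we use the same effect. Those lower bounds concern the squared error, which can be large while all signs are correct.

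### 1.4 Contribution

Suppose that $m(\eta(x))=\langle w,x\rangle$ for a link $m$ and some $\|w\|\le M$. The loss that targets $m(\eta)$ learns this model from $O(M^2)$ examples in any dimension. We determine what happens with every other convex calibrated loss, when the kernel and $\lambda$ are chosen optimally. Theorem 3 shows that there are exactly three cases.

1. If the target of the loss is a polynomial of degree $d$ in $m(\eta)$, the sample complexity is of order $M^{2d}$.
2. If it is not a polynomial and $m$ is continuous, the sample complexity is finite. It exceeds any given power of $M$ at a suitable constant accuracy.
3. If it is not a polynomial and $m=\operatorname{sign}$, which is the model of SVM, the sample complexity is infinite.

The lower bounds by powers of $M$ survive any data-driven choice among finitely many kernels and values of $\lambda$. All hard instances satisfy the hard low-noise condition, and the matching loss converges exponentially fast on them with the linear kernel.

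**Outline.** A random rotation reduces every kernel to a dot-product kernel. We then build a distribution out of orthogonal patches. One pair of patches causes errors if the method can memorize single labels. Another pair causes errors if it is regularized too strongly. A method that passes both tests acts on a suitably small patch like *unpenalized polynomial regression* of bounded degree. It therefore interpolates its own target at heavy points and extrapolates to a light one. We place the points so that this extrapolation has the wrong sign.

## 2 SAMPLE COMPLEXITY OF A MISMATCHED LOSS

This section states the steps of the argument and then the main results. Proofs are given in Appendix A.

### 2.1 Losses, Links and Kernels

Throughout, $\mathcal X$ is the unit sphere of $\ell^2$.

**Definition 1 (Losses).** A *loss* is a convex function $\varphi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\varphi'(0)<0$. Its conditional risk and its *target* are
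$$C_\eta(u)=\tfrac{1+\eta}2\varphi(u)+\tfrac{1-\eta}2\varphi(-u),\qquad G(\eta)=\operatorname*{arg\,min}_{u\in\mathbb R}C_\eta(u).$$

These are exactly the nonnegative convex calibrated margin losses (Bartlett et al., 2006). Multiplying $\varphi$ by a constant only rescales $\lambda$, so we assume $\varphi'(0)=-1$.

**Definition 2 (Admissible kernels).** A positive semidefinite kernel on $\mathcal X$ is *admissible* if it is uniformly continuous and $\inf_xk(x,x)>0$.

No symmetry is required, and the modulus of continuity may depend on $n$ and $M$ in any way. Linear, polynomial, Gaussian and Laplace kernels are admissible. So is every normalized kernel with a Lipschitz feature map.

A *link* is an odd function $m:(-1,1)\to\mathbb R$ that is either continuous and strictly increasing, or equal to $\operatorname{sign}$. A loss *matches* $m$ if $G(\eta)=\{m(\eta)\}$ for $0<|\eta|<1$. The hinge, square and logistic losses match $\operatorname{sign}\eta$, $\eta$ and $\log\frac{1+\eta}{1-\eta}$, respectively.

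**Assumption 1 (Linear model).** We write $\rho\in\mathcal P(m,M)$ if there is $w$ with $\|w\|\le M$ such that, almost surely, $0<|\eta(X)|<1$ and $m(\eta(X))=\langle w,X\rangle$.

For a loss $\varphi$ and a link $m$, the *sample complexity* $N_\varepsilon(M)\in\mathbb N\cup\{\infty\}$ is the least $N$ such that the estimator (1) satisfies
$$\inf_{k\text{ admissible},\ \lambda>0}\ \ \sup_{\rho\in\mathcal P(m,M)}\mathbb E\,\mathcal E(\hat g)\le\varepsilon\qquad\text{for all }n\ge N.$$

**Definition 3 (Degree of a loss over a link).** The degree $d=d(\varphi,m)$ is the least degree of a polynomial $P$ such that
$$P(m(\eta))\in G(\eta)\qquad\text{for all }0<|\eta|<1.$$
We set $d=\infty$ if there is no such polynomial.

Since $G(\eta)$ has the sign of $\eta$, we always have $d\ge1$. Upper bounds follow from polynomial approximation, as in Shalev-Shwartz et al. (2011).

**Proposition 1 (Upper bounds).** *Let $\varepsilon\in(0,1)$ and $M\ge1$. If $d<\infty$, then $N_\varepsilon(M)\le CM^{2d}$, where $C$ does not depend on $M$. If $m$ is continuous, then $N_\varepsilon(M)<\infty$ for every loss.*

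### 2.2 Reduction to Polynomial Regression

For lower bounds we only count strictly wrong signs, through
$$\mathcal E^-(g)=\mathbb E\big[|\eta(X)|\,\mathbf 1_{\eta(X)g(X)<0}\big]\le\mathcal E(g).$$
Let $\mathcal F$ be the set of nonzero power series on $[-1,1]$ with nonnegative summable coefficients. We identify $F\in\mathcal F$ with the dot-product kernel $F(\langle x,x'\rangle)$.

**Lemma 1 (Dot-product kernels suffice).** *For any admissible $k_1,\dots,k_J$, there are $F_1,\dots,F_J\in\mathcal F$ with the following property. Let $\rho$ be finitely supported, and fix $n$ and $\lambda_1,\dots,\lambda_J>0$. There is a linear isometry $U$ such that, for every $j$ and every sample of size $n$ from $\rho$, the error $\mathcal E^-$ of $(k_j,\lambda_j)$ on the problem and sample transported by $U$ is at least that of $(F_j,\lambda_j)$ on the original ones.*

We now describe the hard distributions. A *pattern* is a finite set of sites $s\in[-1,1]$ containing $0$, with weights $\mu_s>0$ that sum to one and means $0<|\eta_s|<1$. It is *$m$-linear* if $m(\eta_s)=u_0+u_1s$ for some $u_0,u_1$.

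**Definition 4 (Patches).** Let $c\ge1/4$ and $z>0$, with $c+z<1$. The *patch* that carries a pattern at position $(c,z)$, with $q$ points per site, is supported on
$$x_{s,l}=\sqrt c\,e+\sqrt z\,s\,e'+\sqrt{1-c-zs^2}\,e_{s,l},\qquad l=1,\dots,q,$$
where $e,e',e_{s,l}$ are orthonormal. The point $x_{s,l}$ has mass $\mu_s/q$ and conditional mean $\eta_s$. The points of one site form a *cell*. A *patchwork* is the uniform mixture of $L$ patches built on mutually orthogonal vectors.

If all its patterns are $m$-linear, a patchwork satisfies Assumption 1 with
$$w=\sum_{\text{patches}}\Big(\frac{u_0}{\sqrt c}\,e+\frac{u_1}{\sqrt z}\,e'\Big),\qquad\|w\|^2=\sum_{\text{patches}}\Big(\frac{u_0^2}{c}+\frac{u_1^2}{z}\Big).\tag{2}$$

Two constants are attached to the loss. The first is
$$a=\max\{u\ge0:\varphi(u)=\varphi(0)-u\},$$
which equals $1$ for the hinge loss and $0$ for the square and logistic losses. The second is any $\kappa\in(0,1/4)$ such that all subgradients of $\varphi$ on $[-\kappa,a/2+2\kappa]$ lie in $[-1.1,-0.9]$. It exists because $\varphi'(0)=-1$ and $\varphi$ is affine on $[0,a]$.

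Given $n$, $\gamma\in(0,1/12]$ and $K\ge8$, all our patchworks contain four *control patches*.

- Two *memory patches* have the single site $0$, with mean $\gamma$ in the first and $-\gamma$ in the second. They have $c=z=1/4$ and $q=\lceil n/\gamma\rceil$.
- Two *imbalance patches* have sites $0,1$ with weights $\frac14,\frac34$. The means are $-\frac12,\frac12$ in the first and the opposite in the second. They have $c=1/4$ and $z=\kappa/K$.

These patterns are $m$-linear for every link. All patches other than the memory patches have $q=n^3$.

We call a sample *regular* if it has the following three properties.

- **(R1)** $\sum_iY_i\neq0$.
- **(R2)** Outside the memory patches, no point is drawn twice, and the frequency of each pair (cell, label) is within $n^{-1/3}$ of its probability.
- **(R3)** In each memory patch, let $n_+$ and $n_-$ count the examples that are alone at their point and whose label agrees, respectively disagrees, with $f^*$. Let $n_\circ$ count the other examples of the patch. Then
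$$n_+\le(1+2\gamma)\frac n{2L},\qquad n_-\ge(1-2\gamma)\frac n{2L},\qquad n_\circ\le\frac{\gamma n}L.$$

For $F\in\mathcal F$ and $\lambda>0$ we write $f=F/(2\lambda)$. The control patches constrain this function from both sides.

**Lemma 2 (Controls).** *Fix $L$ and $\delta\in(0,\kappa]$. There are $\gamma,\varepsilon>0$, independent of $K$, such that the following holds for $n\ge(100L)^3$ and every regular sample. If $(F,\lambda)$ gives $\mathcal E^-(\hat g)<\varepsilon$, then $F$ is not constant and*
$$f(1)-f(1/4)\le(a/2+\delta)\,n,\qquad f'(3/8)\ge K.\tag{3}$$
*Moreover, for fixed patterns, the probability of a regular sample tends to one as $n\to\infty$, uniformly in the positions of the patches.*

The diagonal of the kernel matrix lets each example move its own score. As in the classical link between a diagonal term and soft margins (Cristianini and Shawe-Taylor, 2000), this changes the loss. Here $\varphi$ is replaced by a Moreau envelope
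$$\varphi_\tau(u)=\min_{t}\ \varphi(u+t)+\frac{t^2}{2\tau},\qquad\varphi_0=\varphi,$$
and (3) essentially confines $\tau$ to $[0,a/2]$. We write $C_{\tau,\eta}$ and $G_\tau$ for the conditional risk and the target of $\varphi_\tau$.

**Definition 5 (Traps).** Let $S$ be a finite set of nonnegative integers containing $0$, and let $V_S=\operatorname{span}\{s^j:j\in S\}$. A pattern is a *trap* for $(S,\tau)$ if every minimizer $Q\in V_S$ of
$$\sum_s\mu_s\,C_{\tau,\eta_s}(Q(s))$$
satisfies $\eta_0Q(0)<0$. A *battery* for $S$ is a finite list of patterns that contains a trap for $(S,\tau)$ for every $\tau\in[0,a/2]$.

The degree enters the lower bounds only through the next lemma.

**Lemma 3 (Existence of traps).** *If $\max S<d(\varphi,m)$, there is a battery for $S$ made of $m$-linear patterns. If $m=\operatorname{sign}$ and $S\ne\{0\}$, all their means can be taken positive.*

At position $(c,z)$, the kernel gives the monomial $s^j$ a weight $v_j\ge0$, where
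$$v_0=f(c)-f(0),\qquad v_j=\frac{f^{(j)}(c)\,z^j}{j!}\quad(j\ge1).$$
Monomials of large weight are almost free, and those of small weight are almost unavailable.

**Lemma 4 (Kernel methods fall into traps).** *Fix $L$, $S$ and a battery for $S$. There are $\delta\in(0,\kappa]$ and $\varepsilon>0$, independent of $\gamma$ and $K$, with the following property. Let a patchwork of $L$ patches carry the whole battery at a common position with $c\in[1/2,3/4]$ and $z\le\delta$. Let the sample be regular, with $n\ge1/\delta$. If $F$ is not constant, the first inequality of (3) holds, and*
$$\min_{j\in S}v_j\ge1/\delta,\qquad\sum_{j\notin S}v_j\le\delta,\tag{4}$$
*then $\mathcal E^-(\hat g)\ge\varepsilon$.*

The same distributions are easy for the right loss.

**Lemma 5 (Exponential rates for the matching loss).** *Fix $L$ patterns that are $m$-linear, and a loss that matches $m$. There are $c_1,c_2>0$ such that, on every patchwork of these patterns that lies in $\mathcal P(m,M)$, this loss with the linear kernel and $\lambda=c_1/M^2$ satisfies*
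$$\mathbb E\,\mathcal E(\hat g)\le2\exp(-c_2n'/M^4)\qquad\text{for every sample size }n'.\tag{5}$$

### 2.3 Main Results

The first theorem holds simultaneously for all the candidates in a list. It therefore covers cross-validation, and even an oracle that picks the candidate with the smallest true risk.

**Theorem 1 (Lower bound under tuning).** *Let $\varphi$ be a loss, $m$ a link, and $p\le d(\varphi,m)$ a positive integer. There are $\varepsilon,C,n_0>0$ with the following property. Let $n\ge n_0$ and $M=Cn^{1/(2p)}$. For every finite list of admissible kernels and regularization parameters, there is a finitely supported $\rho\in\mathcal P(m,M)$ with $|\eta|\ge\varepsilon$ on which the corresponding estimators satisfy*
$$\mathbb P\Big(\min_j\mathcal E(\hat g_j)\ge\varepsilon\Big)\ge\tfrac12.$$
*Every loss that matches $m$ satisfies (5) on $\rho$. No constant depends on $n$, on the list, or on its length.*

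For the model of the hinge loss, the norm does not have to grow at all.

**Theorem 2 (Exponential convergence against no convergence).** *Let $d(\varphi,\operatorname{sign})=\infty$, as is the case for every differentiable loss, and let $J\ge1$. There are $\varepsilon,c_0,M,n_0>0$, depending only on $\varphi$ and $J$, with the following property. For every $n\ge n_0$ and every list of $J$ admissible kernels and regularization parameters, there is a finitely supported $\rho\in\mathcal P(\operatorname{sign},M)$ with $|\eta|\ge\varepsilon$ on which*
$$\mathbb P\Big(\min_{j\le J}\mathcal E(\hat g_j)\ge\varepsilon\Big)\ge\tfrac12.$$
*On the same $\rho$, the linear SVM with a fixed regularization parameter has expected excess risk at most $2e^{-c_0n'}$ for every sample size $n'$.*

Together with Proposition 1, these two results give the classification.

**Theorem 3 (The price of the wrong loss).** *Let $\varphi$ be any loss, $m$ any link, and $d=d(\varphi,m)$.*

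1. *If $d<\infty$, then for every small enough $\varepsilon>0$, $N_\varepsilon(M)=\Theta(M^{2d})$ as $M\to\infty$.*
2. *If $d=\infty$ and $m$ is continuous, then $N_\varepsilon(M)$ is always finite, but for every $p$ there is $\varepsilon>0$ such that $N_\varepsilon(M)=\Omega(M^{2p})$.*
3. *If $d=\infty$ and $m=\operatorname{sign}$, then $N_\varepsilon(M)=\infty$ for all small enough $\varepsilon$ and all large enough $M$.*

### 2.4 Relation to Prior Assumptions

Our hard instances satisfy the hard low-noise condition. They also satisfy the cluster assumption, since $|\langle w,x\rangle|$ is bounded below on the support and so the classes are at distance $\Omega(1/M)$. The matching loss is exactly well specified on them.

This does not contradict the known exponential rates. Their constants depend on quantities such as the mass of small balls or the norm of the target of the loss (Cabannes and Vigogna, 2023; Vigogna et al., 2022), and our instances change with $n$. Theorems 1 and 2 show that no admissible kernel makes those constants as good as the constants of the matching loss.

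## 3 EXAMPLES

For the usual losses, Theorem 3 gives the following sample complexities. The word "superpolynomial" refers to case 2.

| Loss | $m(\eta)=\operatorname{sign}\eta$ | $m(\eta)=\eta$ | $m(\eta)=\log\frac{1+\eta}{1-\eta}$ |
|---|---|---|---|
| hinge | $M^2$ | superpolynomial | superpolynomial |
| square, squared hinge | $\infty$ | $M^2$ | superpolynomial |
| logistic, exponential | $\infty$ | superpolynomial | $M^2$ |

Every odd degree occurs. For instance, least squares needs $\Theta(M^6)$ examples for the model $\eta(x)=\langle w,x\rangle^3$.

The first column characterizes the hinge loss. The degree $d(\varphi,\operatorname{sign})$ is finite exactly when one number $u>0$ belongs to $G(\eta)$ for all $\eta\in(0,1)$. Letting $\eta\to0$ and $\eta\to1$ shows that $\varphi$ is then affine on $[-u,u]$ and minimal at $u$, and the converse is immediate. Such a loss has a kink at $u$. Hence *any* differentiable smoothing of the hinge loss, however slight, falls under Theorem 2.

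Two small traps show the mechanism. Both use the sites $0,\frac12,1$, with $S=\{0,1\}$ and $\tau=0$.

**Example 1 (A trap for least squares).** Take equal weights and means $0.1,0.1,0.9$. The hinge loss selects the constant $1$, which is correct everywhere. The least-squares line is $\frac45s-\frac1{30}$, which is negative at $0$.

**Example 2 (A trap for SVM).** Take weights $\frac15,\frac35,\frac15$ and means $-0.1,0.1,0.3$, which least squares fits exactly. At the constant $1$, the weighted hinge risks have subdifferentials $[0.02,0.11]$, $[-0.06,0.27]$ and $[-0.06,0.07]$. The vector $(1,-2,1)/40$ is interior to their product and orthogonal to affine functions. The constant $1$ is thus the unique minimizer, and it misclassifies the site $0$.

## 4 LIMITATIONS

**Do the Separations Appear in Small Dimension?** Our results concern guarantees that are uniform in the dimension. The hard instances have dimension $O(n^3)$, and Lemma 1 may place them in a much larger space. In a fixed dimension, local averaging with a small bandwidth can overcome a mismatched loss.

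**How Small Is the Constant Error?** Lemmas 3 and 4 use compactness, so $\varepsilon$ is not explicit. We determine the dependence on $M$ at a fixed accuracy, and not the joint dependence on $M$ and $\varepsilon$.

**Which Methods Are Left Out?** We study the estimator (1), with a kernel fixed in advance or selected from a finite list. Kernels built from the data and unpenalized offsets are not covered. In Theorem 2 the constants depend on the length of the list. For lists of unbounded length we only prove Theorem 1, which then holds for every $p$.

## 5 CONCLUSIONS

A kernel can correct the link of a loss by a polynomial of degree $d$, at the price of raising the sample complexity to the power $d$. No other correction is possible at a fixed polynomial price. This gives a two-sided answer to the question of Cabannes and Vigogna (2023). SVM is structurally inferior on the models of the square and logistic losses, where it pays a superpolynomial price. It is structurally superior on its own model, where every differentiable loss pays an infinite one.

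A natural next step is to find the analogous order among multiclass surrogates, whose links are vector valued. Another is to decide whether learning the features removes the dependence on the loss.

## A PROOFS

### A.1 Preliminaries

We use three groups of elementary facts about a loss.

**(P1)** We have $\varphi(u)\ge\varphi(0)-u$ and $C_\eta'(0)=-\eta$. For $0<|\eta|<1$, the set $G(\eta)=-G(-\eta)$ is therefore a nonempty compact interval whose elements have the sign of $\eta$. The map $G$ is locally bounded and has a closed graph. The subgradients of $\varphi$ are bounded on every sublevel set. Indeed, such a set is bounded on the left, and it is bounded on the right unless $\varphi$ is nonincreasing.

**(P2)** Let $\eta\in(0,1)$ and $u\in G(\eta)$. If $\varphi$ is differentiable at $\pm u$, then $\varphi'(u)/\varphi'(-u)=(1-\eta)/(1+\eta)$, so $u$ determines $\eta$. The intervals $G(\eta)$ thus have disjoint interiors, and all but countably many are singletons. For a differentiable loss they are pairwise disjoint, and in particular $d(\varphi,\operatorname{sign})=\infty$.

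**(P3)** The envelope $\varphi_\tau(u)$ is nonnegative, convex in $u$, jointly continuous for $\tau\ge0$, and at least $\varphi(0)-u-\tau/2$. It satisfies
$$-\alpha\in\partial\varphi(u+\tau\alpha)\iff-\alpha\in\partial\varphi_\tau(u).$$
For $\tau>0$ it is differentiable, so this relation has the unique solution $\alpha=\psi_\tau(u):=-\varphi_\tau'(u)$. The function $\psi_\tau$ is nonincreasing, and $0<\psi_\tau(0)\le1$. If $0<\tau\le a/2$, then $\psi_\tau=1$ on $[-\tau,\tau]$. In that case $\varphi_\tau$ is a differentiable loss, and $G_\tau(\eta)\subset[\tau,\infty)$ for $\eta\in(0,1)$.

**The estimator on a patchwork.** Let $F\in\mathcal F$. The optimality condition for (1) gives
$$\hat g(x)=\frac1n\sum_iY_i\alpha_i\,f(\langle X_i,x\rangle),\qquad-\alpha_i\in\partial\varphi(Y_i\hat g(X_i)).$$
Points of different patches are orthogonal. Distinct points of one patch have inner product $c+zss'$. On the support, the kernel $f$ is therefore the sum of three positive semidefinite parts:

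- the constant $f(0)$;
- one block $f(c+zss')-f(0)=\sum_{j\ge0}v_j(ss')^j$ for each patch;
- a diagonal with entries $n\tau_s$, where $\tau_s=(f(1)-f(c+zs^2))/n$.

Put $b=f(0)\,n^{-1}\sum_iY_i\alpha_i$. In a given patch, let $A_s$ be the sum of $Y_i\alpha_i/n$ over the examples in cell $s$. For a point $x$ of that cell,
$$\hat g(x)=h(s)+\tau_s\sum_{i:X_i=x}Y_i\alpha_i,\qquad h(s)=b+\sum_{j\ge0}v_jB_js^j,\qquad B_j=\sum_{s'}A_{s'}s'^j.\tag{6}$$
In particular, $h(s)$ is the score at every unseen point of the cell.

Comparison with $g=0$ shows that each of the two terms of (1) is at most $\varphi(0)$ at $\hat g$. Moreover, $2\lambda\|\hat g\|^2$ is the quadratic form of the kernel $f$ at the vector $(Y_i\alpha_i/n)_i$. Keeping only one block of this form gives
$$\sum_{j\ge0}v_jB_j^2\le2\varphi(0).\tag{7}$$

If $F$ is not constant, then $v_0>0$ and $\tau_s>0$. By (6) and (P3), all the examples of cell $s$ that have label $\pm1$ and are alone at their point then share the coefficient
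$$\alpha_s^\pm=\psi_{\tau_s}(\pm h(s)).\tag{8}$$
Outside the memory patches, (R2) gives $A_s=\pi_s^+\alpha_s^+-\pi_s^-\alpha_s^-$, where $\pi_s^\pm$ is the frequency of the pair (cell $s$, label $\pm1$).

### A.2 Proof of Proposition 1

Let $C^*(\eta)=\inf_uC_\eta(u)$. This function is even, concave and continuous on $[-1,1]$. It is smaller than $\varphi(0)$ for $\eta\ne0$, and $C^*(\pm1)=\inf\varphi$. Put
$$\theta=\varphi(0)-C^*(\varepsilon/2)>0,\qquad\delta=\theta\varepsilon/8,\qquad R^*=\mathbb E\,C^*(\eta(X)).$$

*A general bound.* Suppose that $k(x,x)\le1$, and that some $g_0$ with $\|g_0\|\le B$ satisfies $\mathbb E\,\varphi(Yg_0(X))\le R^*+\delta$. We claim that $\lambda=\delta/B^2$ gives $\mathbb E\,\mathcal E(\hat g)\le\varepsilon$ for all $n\ge CB^2$, where $C$ depends only on $\varphi$ and $\varepsilon$.

Choose $T\ge2\varphi(0)$ so large that $C^*(\eta)\le\inf\varphi+\delta$ whenever $(1-|\eta|)/2<\varphi(0)/T$. By (P1), $\bar\varphi=\min(\varphi,T)$ is $\Lambda$-Lipschitz for some $\Lambda$. Its conditional risk $\bar C$ has two properties.

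First, $\bar C_\eta(u)\ge C^*(\eta)-\delta$ for all $u$. If $(1-|\eta|)/2\ge\varphi(0)/T$, any truncated term alone contributes at least $\varphi(0)\ge C^*(\eta)$. Otherwise we use $\bar\varphi\ge\inf\varphi$.

Second, $\bar C_\eta(u)\ge\varphi(0)$ when $\eta>0\ge u$, and symmetrically. If $\varphi(u)\ge T$, this holds because that term has weight at least $1/2$. If $\varphi(-u)\ge T$, both values of $\bar\varphi$ are at least $\varphi(0)$. Without truncation it follows from convexity.

Consequently, for every $g$,
$$\theta\,\mathbb P\big(\eta(X)g(X)\le0,\ |\eta(X)|\ge\varepsilon/2\big)\le\mathbb E\,\bar\varphi(Yg(X))-R^*+\delta.$$
Over a ball of radius $r$ in $\mathcal H$, the expected supremum of the true minus the empirical $\bar\varphi$-risk is at most $2\Lambda r/\sqrt n$. This is the usual Rademacher bound (Bartlett and Mendelson, 2002). We have $\|\hat g\|^2\le\varphi(0)/\lambda$ and $\bar\varphi\le\varphi$, so comparing $\hat g$ with $g_0$ in (1) yields
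$$\mathbb E\,\bar\varphi(Y\hat g(X))\le R^*+\delta+\lambda B^2+2\Lambda\sqrt{\varphi(0)/(\lambda n)}\le R^*+3\delta$$
for $n\ge CB^2$. Hence $\mathbb E\,\mathcal E(\hat g)\le\varepsilon/2+4\delta/\theta=\varepsilon$, which proves the claim.

*Choice of the kernel.* For a polynomial $P=\sum_{j\le p}P_jt^j$, take the admissible kernel $(p+1)^{-1}\sum_{j\le p}\langle x,x'\rangle^j$. The function $g_0=P(\langle w,\cdot\rangle)$ has squared norm at most $(p+1)\sum_jP_j^2M^{2j}$. If $d<\infty$, the polynomial of Definition 3 gives a function of risk exactly $R^*$. The first assertion follows.

Now let $m$ be continuous. Cover $[-1,1]$ by finitely many open sets, on each of which some constant $u$ satisfies $C_\eta(u)<C^*(\eta)+\delta$. A partition of unity and convexity give a continuous $\zeta$ with $C_\eta(\zeta(\eta))<C^*(\eta)+\delta$ on $[-1,1]$. Extend $m^{-1}$ continuously to $\mathbb R$ by the values $\pm1$. Any polynomial close enough to $\zeta\circ m^{-1}$ on $[-M,M]$ then meets the requirement of the claim, for all $\rho\in\mathcal P(m,M)$. ∎

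### A.3 Proof of Lemma 1

We use two classical theorems.

- If $F$ is continuous on $[-1,1]$ and $F(\langle x,x'\rangle)$ is positive semidefinite on $\mathcal X$, then $F$ is a power series with nonnegative summable coefficients (Schoenberg, 1942).
- The groups $SO(D)$, with Haar measure and Hilbert–Schmidt distance, form a Lévy family. Thus, for uniformly bounded functions on them with a common modulus of continuity, the deviation from the mean tends to zero in probability as $D\to\infty$ (Gromov and Milman, 1983).

An admissible kernel is bounded, because it is uniformly continuous on a sphere. For $D\ge3$, let $U$ be Haar distributed on $SO(D)$ and set
$$F_{j,D}(t)=\mathbb E\,k_j(Ux,Ux'),$$
where $x,x'\in\mathbb R^D$ are any unit vectors with inner product $t$. Taking $x=e_1$ and $x'=te_1+\sqrt{1-t^2}\,e_2$ shows that these functions are equicontinuous. Along a subsequence, each $F_{j,D}$ converges uniformly to some $F_j$. The limit is positive semidefinite on every finite subset of $\mathcal X$, and $F_j(1)\ge\inf_xk_j(x,x)>0$. Hence $F_j\in\mathcal F$.

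Identify the span of the support of $\rho$ with a subspace of $\mathbb R^D$. The maps $U\mapsto k_j(Ux,Ux')$ have a modulus of continuity that does not depend on $D$. By concentration, there is a sequence of isometries along which the Gram matrix of each $k_j$ on the transported support tends to that of $F_j$.

Fix a sample, and let $\Gamma$ be the Gram matrix on the support. The vector of scores on the support is $\Gamma^{1/2}\vartheta$, where $\vartheta$ is the unique minimizer of
$$\frac1n\sum_i\varphi\big(Y_i(\Gamma^{1/2}\vartheta)_{X_i}\big)+\lambda\|\vartheta\|^2.$$
This objective is jointly continuous in $(\Gamma,\vartheta)$, and its minimizer satisfies $\|\vartheta\|^2\le\varphi(0)/\lambda$. The scores are therefore continuous in $\Gamma$. There are finitely many samples, points and indices $j$. Far enough along the sequence, every strictly wrong sign thus stays strictly wrong. ∎

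### A.4 Proof of Lemma 2

*Regular samples.* Property (R1) fails with probability $O(n^{-1/2})$. A repeated point outside the memory patches has probability at most $1/n$, and Hoeffding's inequality gives the rest of (R2). An example in a memory patch shares its point with probability at most $n/(Lq)\le\gamma/4$. Hence
$$\mathbb E\,n_+\le(1+\gamma)\frac n{2L},\qquad\mathbb E\,n_-\ge\Big(1-\frac{5\gamma}4\Big)\frac n{2L},\qquad\mathbb E\,n_\circ\le\frac{\gamma n}{4L}.$$
These counts have bounded differences, so McDiarmid's inequality gives (R3) with probability tending to one.

We take $\varepsilon=\gamma^2/(8L^2)$, with $\gamma$ chosen below, and assume $\mathcal E^-(\hat g)<\varepsilon$.

*Constant kernels.* If $F$ is constant, then $\hat g\equiv b$. The value $b=0$ would force all $\alpha_i=1$ and then contradict (R1). So $b\ne0$, and the heavy cell of one imbalance patch is misclassified. This costs $3/(8L)>\varepsilon$. Hence $F$ is not constant.

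Flipping all labels changes the sign of $b$ and exchanges the two patches of each control pair. In each of the next two steps we may therefore work in the first patch of the pair and choose the sign of $b$.

*The memory patch.* Assume $b\le0$, and write $\tau=(f(1)-f(1/4))/n>0$. The $n_-$ points that carry a single, negative example share the score $h(0)-\tau\alpha_0^-$. If it were negative, we would have
$$\mathcal E^-(\hat g)\ge\frac{\gamma\,n_-}{Lq}\ge\frac{\gamma^2}{8L^2}.$$
So this score is nonnegative, which gives $\alpha_0^-\ge1$ and $h(0)\ge\tau$. Since $h(0)=b+v_0A_0$, we obtain $A_0>0$.

At any point $x$ of the patch, $\sum_{i:X_i=x}Y_i\alpha_i$ is at most the number of examples at $x$. Indeed, if $\hat g(x)<0$, the sum equals $(\hat g(x)-h(0))/\tau<0$. If $\hat g(x)\ge0$, positive examples have $\alpha_i\le1$ and negative ones have $\alpha_i\ge1$. Therefore
$$0<nA_0\le n_+\alpha_0^+-n_-+n_\circ,\qquad\text{so that}\qquad\alpha_0^+\ge\frac{1-4\gamma}{1+2\gamma}\ge1-6\gamma.$$
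The lone positive examples have margin $t=h(0)+\tau\alpha_0^+\ge(2-6\gamma)\tau$. Since $-\alpha_0^+\in\partial\varphi(t)$,
$$\varphi(t)\le\varphi(0)-(1-6\gamma)t.$$
The largest $t$ satisfying this inequality is finite because $\varphi\ge0$, and it decreases to $a$ as $\gamma\to0$. For $\gamma$ small enough in terms of $\varphi$ and $\delta$, we get $\tau\le a/2+\delta$. This is the first inequality of (3).

*The imbalance patch.* Now assume $b\ge0$. At least half of each cell is unseen, so a strictly wrong sign of $h$ would cost at least $1/(16L)>\varepsilon$. Thus $h(0)\le0\le h(1)$. With $W=f(1/4+z)-f(1/4)$, equation (6) reads
$$h(0)=b+v_0(A_0+A_1),\qquad h(1)=h(0)+WA_1.$$
The first identity gives $A_1\le-A_0$.

By (R2), the numbers $L\pi_0^+,L\pi_0^-,L\pi_1^+,L\pi_1^-$ are within $0.01$ of $\frac1{16},\frac3{16},\frac9{16},\frac3{16}$. Since $h(0)\le0$, equation (8) gives $\alpha_0^-\le\psi_{\tau_0}(0)\le\alpha_0^+$. Hence
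$$A_1\le-A_0\le(\pi_0^--\pi_0^+)\,\psi_{\tau_0}(0)\le0.145/L,$$
and in particular $h(1)\le W$.

Suppose that $W\le\kappa$. Since $h(1)\ge0$, we have $\alpha_1^+\le1$ and $\alpha_1^-\ge0$. Also $\tau_1\le a/2+\kappa$ by the previous step. In cell $1$, positive examples thus have margin at most $a/2+2\kappa$, and negative examples have margin at least $-\kappa$. By the choice of $\kappa$ and the monotonicity of subgradients, $\alpha_1^+\ge0.9$ and $\alpha_1^-\le1.1$. Then
$$LA_1\ge0.9\times0.5525-1.1\times0.1975=0.28,$$
a contradiction. So $W>\kappa$. As $f$ is convex on $[0,1]$ and $z=\kappa/K\le1/8$, we conclude that $f'(3/8)\ge W/z\ge K$. ∎

### A.5 Proof of Lemma 3

Fix $\tau\in[0,a/2]$. We build a pattern that is a trap for all $\tau'$ near $\tau$. Compactness of $[0,a/2]$ then gives a battery.

Let $r=|S|$. Call nonzero sites $s_1,\dots,s_r$ *unisolvent* if $D_1=\det(s_i^j)_{i\le r,\,j\in S}\ne0$. Since $D_1$ is a nonzero polynomial, such tuples form a dense open set. Steps 1 and 2 choose unisolvent sites, means $\bar\eta_i$ and a polynomial $Q^*\in V_S$ such that
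$$G_\tau(\bar\eta_i)=\{Q^*(s_i)\}\quad(i\le r),\qquad Q^*(0)\ne0.$$
They also give, for small $t>0$, $m$-linear means such that $\eta_{s_i}\to\bar\eta_i$ as $t\to0$, and $\eta_0Q^*(0)<0$.

*Step 1: continuous links.* Let $I$ be the range of $m$, which is a symmetric open interval. Let $\Delta$ be the set of $u\in I\setminus\{0\}$ for which $G_\tau(m^{-1}(u))$ is a singleton $\{H(u)\}$. By (P1) and (P2), $I\setminus\Delta$ is countable and $H$ is continuous on $\Delta$.

The function $H$ is not the restriction of a polynomial of degree at most $\max S$. For $\tau=0$, such a polynomial would satisfy Definition 3, because $G$ has a closed graph. This would contradict $\max S<d$. For $\tau>0$, (P3) shows that $H$ jumps at $0$. The same property therefore holds on $\Delta\cap[-\beta,\beta]$ for some positive $\beta\in I$.

It follows that the $r$ functions $H(\beta s)$ and $s^j$, $j\in S\setminus\{0\}$, are linearly independent on the dense set $\{s\in[-1,1]:\beta s\in\Delta\}$. Their evaluation determinant $D_2$ is thus nonzero at some $r$-tuple of this set. By continuity and density, we can take this tuple to be unisolvent.

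Let $Q^*\in V_S$ interpolate $H(\beta s)$ at these sites. By Cramer's rule, $Q^*(0)=D_2/D_1\ne0$. Put $\bar\eta_i=m^{-1}(\beta s_i)$ and
$$\eta_s=m^{-1}\big(\beta s-t\operatorname{sign}Q^*(0)\big),\qquad s\in\{0,s_1,\dots,s_r\}.$$

*Step 2: the sign link.* Here $\eta_{s_i}=\bar\eta_i$ does not depend on $t$. If $S=\{0\}$, take $s_1=1$, any $\bar\eta_1\in(0,1)$ with a singleton target, and $\eta_0=-1/2$. A pattern with two sites is always $m$-linear.

If $S$ contains some $j\ge1$, then $d>1$. We claim that two means in $(0,1)$ have distinct singleton targets $0<u<u'$. For $\tau>0$ this follows from (P2) and (P3). For $\tau=0$, a common value $u$ of all singleton targets would lie in $G(\eta)$ for every $\eta\in(0,1)$. The polynomial $P(x)=ux$ would then give $d=1$.

Choose unisolvent sites in $[1-\xi,1]$ for a small $\xi>0$. Let $\omega_i$ be the weights such that $Q(0)=\sum_i\omega_iQ(s_i)$ on $V_S$. Taking $Q=1$ and $Q=1-s^j$ gives
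$$\sum_i\omega_i=1,\qquad\sum_i|\omega_i|\ge\frac1{j\xi}.$$
Give site $s_i$ the mean with target $u'$ if $\omega_i<0$, and the mean with target $u$ otherwise. The interpolant satisfies
$$Q^*(0)=u-(u'-u)\sum_{i:\,\omega_i<0}|\omega_i|,$$
which is negative for small $\xi$. Take $\eta_0=1/2$. All means are positive, so the pattern is $m$-linear with $u_0=1$ and $u_1=0$.

*Step 3: the weights.* Put $\mu_0=t$ and $\mu_{s_i}=(1-t)/r$. We claim that, for some small $t$, the pattern is a trap for every $\tau'\ge0$ with $|\tau'-\tau|\le t$.

Otherwise, along a sequence $t\to0$, there are $\tau'\to\tau$ and minimizers $Q_t$ with $\eta_0Q_t(0)\ge0$. Compare $Q_t$ with $Q^*$ and drop the nonnegative term of site $0$. This gives
$$\limsup\sum_iC_{\tau',\eta_{s_i}}(Q_t(s_i))\le\sum_i\min_uC_{\tau,\bar\eta_i}(u).$$
By the lower bound in (P3), the values $Q_t(s_i)$ are bounded. By joint continuity, their limit points minimize $C_{\tau,\bar\eta_i}$, so $Q_t(s_i)\to Q^*(s_i)$. Unisolvence gives $Q_t(0)\to Q^*(0)$. This is impossible, because $\eta_0$ and $Q^*(0)$ have opposite signs. ∎

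### A.6 Proof of Lemma 4

We show that, for $\delta$ small enough, some patch of the battery has $\eta_0h(0)<0$. At least half of its cell $0$ is unseen. The lemma then holds with $\varepsilon$ equal to the minimum of $\mu_0|\eta_0|/(2L)$ over the battery.

Suppose instead that there are counterexamples with $\delta\to0$. In them $n\to\infty$, so (R2) gives $\pi_s^\pm\to\mu_s(1\pm\eta_s)/(2L)>0$.

All patches of the battery share the value $\tau_0=(f(1)-f(c))/n\le a/2+\delta$. By convexity of $f$,
$$0\le\tau_0-\tau_s\le\frac z{1-c}\,\tau_0\le4\delta\tau_0.$$
Along a subsequence, all the $\tau_s$ therefore converge to one $\tau\in[0,a/2]$. From now on we work in a patch whose pattern is a trap for $(S,\tau)$.

The empirical risk is at most $\varphi(0)$, so
$$\pi_s^\pm\,\varphi\big(\pm h(s)+\tau_s\alpha_s^\pm\big)\le\varphi(0).$$
These margins thus lie in a fixed sublevel set of $\varphi$. By (P1), they are bounded below and the $\alpha_s^\pm$ are bounded. Using both signs, we see that $h(s)$ is bounded too. Pass to a subsequence along which all these numbers converge.

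By (4), (7) and the Cauchy–Schwarz inequality,
$$|B_j|\le\sqrt{2\varphi(0)\delta}\quad(j\in S),\qquad\sum_{j\notin S}v_j|B_j|\le\sqrt{2\varphi(0)\delta}.$$
Since $V_S$ contains the constants, the second bound and (6) show that the limit of $h$ agrees on the sites with some $Q\in V_S$. The first bound shows that the limits of the $A_s$ satisfy $\sum_sA_ss^j=0$ for all $j\in S$.

Finally, $\partial\varphi$ has a closed graph. By (P3), the limits satisfy $-\alpha_s^\pm\in\partial\varphi_\tau(\pm Q(s))$, and hence
$$-LA_s\in\mu_s\,\partial C_{\tau,\eta_s}(Q(s)).$$
These are the optimality conditions for $Q$ in Definition 5. Therefore $\eta_0Q(0)<0$, which contradicts $\eta_0h(0)\ge0$ along the sequence. ∎

### A.7 Proof of Lemma 5

In this proof $\varphi$ is the matching loss. Let $w_\lambda$ minimize $\mathbb E\,\varphi(Y\langle w,X\rangle)+\lambda\|w\|^2$. Permuting the vectors $e_{s,l}$ within a cell preserves $\rho$. By uniqueness, $\langle w_\lambda,x\rangle$ is constant on each cell.

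The vector of Assumption 1 minimizes the surrogate risk, so the excess surrogate risk of $w_\lambda$ is at most $\lambda M^2=c_1$. The masses and means of the cells are fixed, and $m(\eta_s)$ is the unique minimizer of $C_{\eta_s}$. Let $2\sigma$ be the minimum of $|m(\eta_s)|$ over all cells. For $c_1$ small enough,
$$|\langle w_\lambda,x\rangle-m(\eta(x))|\le\sigma\qquad\text{on the support}.$$
Hence every $w$ with $\|w-w_\lambda\|<\sigma$ has zero excess risk.

Optimality gives $2\lambda w_\lambda=\mathbb EZ$, where $Z=Y\alpha(X,Y)X$ for some choice of $-\alpha(x,y)\in\partial\varphi(y\langle w_\lambda,x\rangle)$. The vector $Z$ is bounded by a constant $B$ that depends only on the patterns and the loss.

Let $\bar Z$ be the empirical mean of $Z$. The empirical objective is $2\lambda$-strongly convex and has the subgradient $\mathbb EZ-\bar Z$ at $w_\lambda$. Its minimizer therefore satisfies $\|\hat w-w_\lambda\|\le\|\bar Z-\mathbb EZ\|/(2\lambda)$.

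The mean of $n'$ independent centered Hilbert vectors of norm at most $2B$ has norm at least $t$ with probability at most $2\exp(-n't^2/(8B^2))$ (Pinelis, 1994). Taking $t=2\lambda\sigma$ gives (5). ∎

### A.8 Proof of Theorem 1

For each $S\subset\{0,\dots,p-1\}$ containing $0$, take an $m$-linear battery from Lemma 3. The patchwork consists of the four controls and $p$ copies of every battery. This fixes $L$.

Let $\delta$ be small enough for Lemma 4 to apply to all these batteries. Take $K=8/\delta$, and take $\gamma$ from Lemma 2. Place the $\ell$-th copy of each battery at
$$c=\tfrac12,\qquad z_\ell=R^{-\ell}n^{-1/p}\quad(\ell=1,\dots,p),\qquad\text{where}\qquad R=4p(a+1)/\delta^2.$$
Then $z_\ell\le\delta$, and (2) gives $\|w\|\le Cn^{1/(2p)}$. Let $\varepsilon$ be smaller than the constants of Lemmas 2 and 4 and than all $|\eta_s|$. Choose $n_0$ so that both lemmas apply and the sample is regular with probability at least $1/2$.

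Fix a regular sample, and suppose that some $F\in\mathcal F$ and $\lambda>0$ give $\mathcal E^-(\hat g)<\varepsilon$. Then (3) holds. In particular,
$$v_0=f(1/2)-f(0)\ge K/8=1/\delta.$$
The Taylor coefficients of $f$ at $1/2$ are nonnegative, and $\sum_{j\ge1}f^{(j)}(1/2)\,2^{-j}/j!=f(1)-f(1/2)\le(a+1)n$. At every scale $z_\ell$, it follows that
$$\sum_{j\ge p}v_j\le(2z_\ell)^p(a+1)\,n\le\frac{2(a+1)}R\le\frac\delta2.$$

For $1\le j\le p-1$, the weight $v_j$ is divided by $R^j\ge R$ from one scale to the next. It therefore lies in the interval $(\delta/(2p),1/\delta)$ for at most one $\ell$. There are $p$ scales and $p-1$ such indices, so at some scale none of these weights lies in the interval. At that scale, put
$$S=\{0\}\cup\{1\le j<p:v_j\ge1/\delta\}.$$
Then (4) holds, and Lemma 4 applied to the battery for $S$ gives $\mathcal E^-(\hat g)\ge\varepsilon$. This is a contradiction.

On a regular sample, all dot-product kernels and all values of $\lambda$ thus fail at once. Lemma 1 transfers this to any finite list of admissible kernels. An isometry affects neither Assumption 1 nor the linear kernel, so Lemma 5 gives (5). ∎

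### A.9 Proof of Theorem 2

Take a battery for $S=\{0,1\}$ with positive means. The patchwork consists of the four controls and $J$ copies of this battery, which fixes $L$. Take $\delta$ from Lemma 4 and $\gamma$ from Lemma 2, put $K=8/\delta^3$, and choose $\varepsilon,n_0$ as in the previous proof.

The patterns of the battery have $u_1=0$. By (2), the norm $\|w\|$ is bounded by a constant $M$, *whatever their positions*. Lemma 5 then gives the claim about SVM.

Let $F_1,\dots,F_J$ come from Lemma 1. We use the $j$-th copy of the battery against the $j$-th candidate. Write $f=F_j/(2\lambda_j)$. If $f'(3/8)<K$, Lemma 2 shows that this candidate fails on every regular sample, and we place its copy anywhere.

Otherwise we look for a position where $f$ is steep and almost affine. Define
$$t_0=\tfrac12,\qquad z_i=\frac1{\delta f'(t_i)},\qquad t_{i+1}=t_i+z_i,$$
and stop at the first $i$ such that
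$$f(t_i+z_i)-f(t_i)-z_if'(t_i)\le\delta.\tag{9}$$
If (9) fails at step $i$, convexity gives $z_i\big(f'(t_{i+1})-f'(t_i)\big)>\delta$. This means that
$$f'(t_{i+1})>(1+\delta^2)f'(t_i).$$
As long as the procedure runs, the steps therefore decrease geometrically, and their sum is at most
$$\frac{1+\delta^2}{\delta^3K}\le\frac14.$$
So all the $t_i$ stay in $[1/2,3/4]$, where $f'$ is bounded. Since $f'(t_i)$ grows geometrically until the procedure stops, it must stop.

Place the $j$-th copy at the final position $(c,z)=(t_i,z_i)$. There $z\le1/(\delta K)\le\delta$, $v_0\ge K/8\ge1/\delta$ and $v_1=1/\delta$. Inequality (9) says that $\sum_{l\ge2}v_l\le\delta$. Thus (4) holds.

On a regular sample, either (3) fails and Lemma 2 applies, or (3) holds and Lemma 4 applies. In both cases $\mathcal E^-\ge\varepsilon$ for the $j$-th candidate. Lemma 1 concludes the proof. ∎

### A.10 Proof of Theorem 3

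The upper bounds are Proposition 1.

Let $p\le d$, and denote by $\varepsilon_p,C,n_0$ the constants of Theorem 1. If $n_0\le n\le(M/C)^{2p}$, every admissible pair $(k,\lambda)$ has expected excess risk at least $\varepsilon_p/2$ on some $\rho\in\mathcal P(m,M)$. Hence $N_\varepsilon(M)\ge\lfloor(M/C)^{2p}\rfloor$ for $\varepsilon<\varepsilon_p/2$ and large $M$. Taking $p=d$ proves the first case, and taking $p$ arbitrary proves the second.

In the third case, Theorem 2 with $J=1$ bounds the worst-case expected excess risk below by a positive constant, for a fixed $M$ and all $n\ge n_0$. Hence $N_\varepsilon(M)=\infty$ for every smaller $\varepsilon$ and every larger $M$. ∎
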